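# Proximal Preconditioned Value Iteration with variance reduction for planning in time sublinear in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration solves a discounted Markov decision process with $N$ non-zero transition probabilities and effective horizon $H$ in $\tilde O(NH)$ operations. To our knowledge, every algorithm that stays nearly linear in $N$ has a worst-case bound at least linear in $H$. We introduce Perturbed Proximal Preconditioned Value Iteration (`3P-VI`), which solves every such process to high accuracy in $\tilde O(NH^{2/3})$ operations. With $m$ state-action pairs, the bound sharpens to $\tilde O(N+N^{5/6}m^{1/6}H^{2/3})$. The algorithm takes proximal steps along a path of value functions. Each step is located by local updates, which track the Bellman operator with a `SPIDER` estimator, and is completed by a few preconditioned passes. The analysis rests on two facts: the path is convex in every coordinate, and the preconditioned iteration converges in a neighborhood whose radius does not depend on the horizon. As an application, we obtain an $\epsilon^{-2/3}$ complexity for average-reward planning.

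## 1 Introduction

Reinforcement learning with a known or estimated model leads to planning problems that are large, often sparse, and have a long horizon. The basic instance is the Bellman equation of a discounted Markov decision process (MDP):

$$
\text{find } V\in\mathbb R^n:\quad V=\mathsf TV,\qquad (\mathsf TV)(s):=\max_{x\in\mathcal X_s}\{r_x+\gamma P_xV\}. \tag{1}
$$

There are $n$ states and $m$ state-action pairs, and $\mathcal X_s\ne\emptyset$ collects the pairs available at state $s$. Pair $x$ has a reward $r_x\in[0,1]$ and a probability row vector $P_x$ with $k_x$ non-zero entries. The input size is $N:=\sum_xk_x$. The discount factor is $\gamma\in(0,1)$, and the effective horizon is $H:=1/(1-\gamma)$. We write $V^\star$ for the solution of (1) and $V^\pi$ for the value of a policy $\pi$. The goal is a policy with $V^\pi\ge V^\star-\epsilon$ at every state.

We ask for an algorithm that meets three requirements on every MDP.

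- **(c1)** Its cost is nearly linear in $N$, with no other polynomial dependence on $n$ or $m$.
- **(c2)** Its cost is polylogarithmic in $1/\epsilon$.
- **(c3)** Its cost grows at most as $H^{1-c}$, for some $c>0$.

Value iteration and its variance-reduced versions satisfy (c1) and (c2). Interior point methods satisfy (c2) and (c3). Improving the dependence on the discount factor is a long-standing goal (see e.g. Sidford et al., 2018, Section 6). Whether the three requirements are compatible was, to our knowledge, open even with two actions per state and two successors per action.

A related algorithm is `3P-SPIDER`, designed by Fort and Moulines (2023) for non-convex composite finite sums. It runs three devices together, while tolerating inexact evaluations: a proximal step, a preconditioner that moves with the iterate, and an estimator that accumulates differences between full passes. The price of the estimator is charged to the movement of the iterates. We carry this kind of estimator over to (1), and our algorithm has counterparts of the other two devices. Their convergence theorem does not apply, since the Bellman residual is not a gradient and our preconditioner is not symmetric.

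The first contribution is the algorithm `3P-VI` of Section 3. It replaces (1) by a sequence of proximal problems with a shorter horizon $L$, arranged so that each solution can be predicted from the previous two.

The second contribution is its analysis. Theorem 4.1 shows that $\tilde O(H/L)$ policy evaluations and $\tilde O(NH/L+\sqrt{mN}L^2)$ further operations suffice. Policy evaluation takes nearly linear time, so the total cost is

$$
\tilde O\big(N+N^{5/6}m^{1/6}H^{2/3}\big)\le\tilde O\big(NH^{2/3}\big)
$$

(Corollary 4.2). Hence (c1), (c2) and (c3) can be met together.

Section 5 treats the average-reward criterion. Sections 6 and 7 and the Appendix contain the proofs.

**Notations.** The sup norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. Inequalities, products and convexity of vectors are understood coordinatewise. A scalar added to a vector is added to each coordinate. We set

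$$
N_{1/2}:=\sum_x\sqrt{k_x},\qquad\text{so that}\qquad n\le m\le N_{1/2}\le\sqrt{mN}\le N.
$$

The symbol $\tilde O$ hides powers of $\log(2NH/(\epsilon\delta))$, where $\delta$ is the failure probability. Real arithmetic, $\exp$, $\log$ and uniform random draws have unit cost.

## 2 Motivating examples

Two families of algorithms supply the components of `3P-VI`. The first makes cheap updates, and the second solves linear systems.

### 2.1 Value iteration and variance reduction

Value iteration applies $\mathsf T$ about $H\log(H/\epsilon)$ times. Momentum and anchoring do not remove the factor $H$ in the worst case: it is necessary for methods that only form linear combinations of Bellman iterates (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023).

Variance reduction lowers the cost of the sums $P_xV$. Jin et al. (2024) estimate these sums recursively, and Jin et al. (2025) add a reduction to shorter horizons. These are the works closest to ours.

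| Method | Cost, up to logarithms |
|---|---|
| Value iteration | $NH$ |
| Sidford et al. (2018) | $N+mH^3$ |
| Jin et al. (2024) | $N+mH^2$ |
| Jin et al. (2025) | $N+\sqrt{mN}\,H$ |
| `3P-VI` | $N+N^{5/6}m^{1/6}H^{2/3}$ |

When $N=O(m)$, none of the earlier bounds improves on value iteration. Methods that only query a simulator meet the same barrier. Their minimax sample complexity $mH^3/\epsilon^2$ (Azar et al., 2013) is at least $mH$ for all $\epsilon\le H$. Recent model-free results in that setting are given in arXiv:2612.20059 and by Zurek and Chen (2026).

Updates can also be restricted to states with a large residual. This is done in prioritized sweeping (Moore and Atkeson, 1993) and in backward push for PageRank (Andersen et al., 2007), which Wang et al. (2020) randomize. The inner loop of `3P-VI` is of this kind. Its cost is proportional to the distance it has to cover, so our task is to make that distance small.

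### 2.2 Policy iteration and second-order methods

Policy iteration is Newton's method for (1) (Puterman and Brumelle, 1979): it preconditions the residual by a matrix that depends on the current iterate. Its known dimension-free iteration bound is again $\tilde O(H)$. With entropy regularization it converges quadratically near the solution. Cen et al. (2022) prove this in a neighborhood that depends on the horizon.

Interior point methods depend only logarithmically on $H$, but they are not nearly linear in $N$. They cost $\tilde O((N+n^2)\sqrt n)$ (Lee and Sidford, 2015) or $\tilde O(mn+n^{2.5})$ (van den Brand et al., 2021).

Proximal steps for the Bellman equation are MDPs with a shorter horizon (Bertsekas, 2018; Efroni et al., 2018). `3P-VI` uses these steps together with regularized policy iteration. What we add is a reward schedule that makes the proximal iterates convex in their index, and the use of this convexity to pay for the local updates.

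## 3 The `3P-VI` algorithm

For $\tau>0$ and $q\in\mathbb R^m$, set

$$
\mathsf M_\tau(q)(s):=\tau\log\sum_{x\in\mathcal X_s}e^{q_x/\tau},\qquad \mathsf T_\tau V:=\mathsf M_\tau(r+\gamma PV).
$$

Then $\mathsf TV\le\mathsf T_\tau V\le\mathsf TV+\tau\log m$.

Fix $L\in[1,H]$. A *soft operator* is a map

$$
G(V)=\mathsf M_\tau(q+\kappa PV),\qquad 0\le\kappa\le1-1/L. \tag{2}
$$

A vector $V$ is a *subsolution* of $G$ if $V\le G(V)$. The following standard properties are proved in Section 6.

**Lemma 3.1.** *A soft operator $G$ is convex and nondecreasing, and $G(V+c)=G(V)+\kappa c$ for all $c\in\mathbb R$. It has a unique fixed point $V_G$. Every subsolution $V$ satisfies*

$$
V\le G(V)\le V_G\le V+L\|G(V)-V\|.
$$

### 3.1 A proximal path

The algorithm works in phases. A phase receives $V$ with $\|\mathsf TV-V\|\le\rho$ and halves this bound. Set

$$
\tau:=\frac{\rho}{8\log(2m)},\qquad K:=\Big\lceil\frac{12H}{L}\Big\rceil,\qquad U_{-1}=U_0:=V-\rho H,\qquad b:=\mathsf T_\tau U_0-U_0. \tag{3}
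$$

For $0\le j\le K$, define

$$
F_j(U;Z):=\mathsf T_\tau\Big(\big(1-\tfrac1L\big)U+\tfrac1LZ\Big)-\Big(1-\frac jK\Big)b. \tag{4}
$$

For a fixed anchor $Z$, the map $F_j(\cdot\,;Z)$ is a soft operator with $\kappa=\gamma(1-1/L)$. The *ideal path* is given by

$$
U_j=F_j(U_j;U_{j-1}),\qquad 1\le j\le K. \tag{5}
$$

Thus the initial residual $b$ is removed from the rewards and then restored at constant speed. The algorithm follows (5) approximately, and starts step $j$ from the linear extrapolation of the two previous points.

### 3.2 The `SPIDER` inner loop

Each $P_xV$ is a finite sum with $k_x$ terms. As in `SPIDER` (Nguyen et al., 2017; Fang et al., 2018), we track it by adding unbiased estimates of its differences. We recompute it in full once these estimates have cost as much as the full sum.

**Algorithm 1: local updates**

*Input:* a soft operator $G$ as in (2), a subsolution $W$, a step $\eta>0$ and a confidence parameter $\iota\ge1$.

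1. Set $V\leftarrow W$. For all $x$, set $y_x\leftarrow P_xV$, $\nu_x\leftarrow0$ and $h_x:=\eta/(5\iota\sqrt{k_x})$.
2. While some state $s$ satisfies $\mathsf M_\tau(q+\kappa y)(s)\ge V(s)+2\eta$, pick such a state and do the following.
   - Set $V(s)\leftarrow V(s)+\eta$.
   - Draw independent Poisson variables $Z_x$ with means $\eta P_x(s)/h_x$.
   - For each $x$ with $Z_x>0$, set $y_x\leftarrow y_x+h_xZ_x$ and $\nu_x\leftarrow\nu_x+Z_x$. If now $\nu_x\ge k_x$, *refresh* $x$: set $y_x\leftarrow P_xV$ and $\nu_x\leftarrow0$.
3. Return $V$.

Only the non-zero $Z_x$ are generated (see Section 7.2).

### 3.3 The preconditioned step

At a point $V$, define the softmax policy and the Jacobian of $G$ by

$$
\pi_x:=\exp\Big(\frac{q_x+\kappa P_xV-G(V)(s)}{\tau}\Big)\quad(x\in\mathcal X_s),\qquad Q(s,\cdot):=\kappa\sum_{x\in\mathcal X_s}\pi_xP_x.
$$

The matrix $Q$ is nonnegative, has row sums $\kappa$, and has at most $N$ non-zero entries. A *preconditioned step with tolerance $\sigma$* computes $z$ and $V^+$ such that

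$$
\|(\mathrm I-Q)z-(G(V)-V)\|\le\sigma,\qquad V^+:=V+z-L\sigma. \tag{6}
$$

This is an inexact evaluation of the policy $\pi$. The shift by $L\sigma$ keeps the iterate a subsolution.

### 3.4 `3P-VI`

Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, set

$$
p:=\Big\lceil\log_2\frac{2H}{\epsilon}\Big\rceil,\quad J:=\lceil\log_2(2K^2)\rceil,\quad \bar t:=\lceil96\,nL^2\log(2m)\rceil,\quad \iota:=\log\frac{4pKm(\bar t+1)}{\delta}.
$$

**Algorithm 2: `3P-VI`**

1. Set $V\leftarrow0$.
2. For $\rho=1,\frac12,\dots,2^{1-p}$:
   - Define $\tau$, $U_0$ and $b$ by (3). Set $\widehat U_{-1}=\widehat U_0:=U_0$, $\eta:=\tau/(6L)$ and $\xi:=\tau/(2K^2)$.
   - For $j=1,\dots,K$:
     - Set $G_j:=F_j(\cdot\,;\widehat U_{j-1})$ and $W_j:=2\widehat U_{j-1}-\widehat U_{j-2}-6KL\xi$.
     - Run Algorithm 1 on $(G_j,W_j,\eta,\iota)$.
     - From its output, take $J$ preconditioned steps for $G_j$ with tolerance $\xi/(8L)$. Call the result $\widehat U_j$.
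   - Set $V\leftarrow\widehat U_K$.
3. Return $V$ and a deterministic policy that attains the maximum in $\mathsf TV$.

### 3.5 The computation of the preconditioned step

The matrix $\mathrm I-Q$ is row diagonally dominant and $\|(\mathrm I-Q)^{-1}\|\le L$. We use the following published result. It is the solver of Cohen et al. (2018) combined with the reductions of Cohen et al. (2016); see also the M-matrix solver of Ahmadinejad et al. (2019).

**Fact 3.2.** *Let $Q$ be a nonnegative $n\times n$ matrix with at most $N$ non-zero entries, where $N\ge n$, and with row sums at most $1-1/L$. Given $f\in\mathbb R^n$ and $\epsilon',\delta'\in(0,1)$, a randomized algorithm returns, with probability at least $1-\delta'$, a vector $z$ such that $\|(\mathrm I-Q)z-f\|\le\epsilon'\|f\|$. It uses $O\big(N\log^{O(1)}(2NL/(\epsilon'\delta'))\big)$ operations.*

The references use Euclidean norms. Dividing the accuracy by $\sqrt n$ gives the form above. The residual can be checked in $O(N)$ operations, so repetition gives any required confidence.

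## 4 Non-asymptotic convergence analysis

We first count linear solves separately from all other operations. The only assumption concerns the solver.

**A1.** Conditionally on the past, each call to the linear solver meets the tolerance in (6) with probability at least $1-\delta/(2pKJ)$.

**Theorem 4.1.** *Assume A1. For every MDP and every $L\in[1,H]$, with probability at least $1-\delta$, Algorithm 2 returns $V$ and $\pi$ such that*

$$
\|V-V^\star\|\le\epsilon,\qquad V^\pi\ge V^\star-\epsilon.
$$

*On the same event, the number $\mathcal K_{\rm lin}$ of linear solves and the number $\mathcal K_{\rm op}$ of other operations satisfy*

$$
\mathcal K_{\rm lin}=pKJ=\tilde O(H/L),\qquad \mathcal K_{\rm op}=\tilde O\big(NH/L+N_{1/2}L^2\big).
$$

The proof is in Section 7.4.

**The role of $L$.** By convexity, the extrapolation errors along (5) are nonnegative. They therefore telescope, and at each state their sum over a whole phase is $O(\rho L)$ (Proposition 7.4). The preconditioned steps take over once the error is below $\tau/2$ (Lemma 7.2). Since the horizon of $G_j$ is at most $L$, local updates of size $\eta\asymp\tau/L$ reach this accuracy. Each state is thus updated $\tilde O(L^2)$ times per phase, against $\tilde O(H/L)$ full passes.

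**Complexity analysis.** Balancing the two costs gives the main result.

**Corollary 4.2** (of Theorem 4.1)**.** *Take $L=\min\{H,(NH/N_{1/2})^{1/3}\}$ and use the solver of Fact 3.2. With probability at least $1-\delta$, `3P-VI` returns an $\epsilon$-optimal value and policy after*

$$
\tilde O\big(N+N^{2/3}N_{1/2}^{1/3}H^{2/3}\big)\le\tilde O\big(N+N^{5/6}m^{1/6}H^{2/3}\big)\le\tilde O\big(NH^{2/3}\big)
$$

*operations.*

**Comparison with earlier bounds.** Let $d:=N/m$ be the mean number of successors, and ignore logarithms. For $d\le H$, Corollary 4.2 improves the best earlier bound in Section 2.1 by the factor $(H/d)^{1/3}$. For $d\ll H^{2/5}$, its cost is below $mH$. It is then faster than any method that spends one operation per pair in each of $H$ iterations. The lower bounds of Section 2.1 do not apply, since they exclude asynchronous updates and linear solves.

**Scope.** We obtain no improvement when $d\ge H$, and interior point methods remain faster when $H$ is very large relative to $n$. We do not claim that the exponent $2/3$ is optimal. The proof uses the convexity of $\mathsf T_\tau$, so it does not cover two-player games.

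## 5 Application: average-reward planning

Suppose that $g^\star\in\mathbb R$ and $h^\star\in\mathbb R^n$ satisfy

$$
g^\star+h^\star(s)=\max_{x\in\mathcal X_s}\{r_x+P_xh^\star\}\quad\text{for all }s,
$$

as is the case in every weakly communicating MDP. Let $D$ be a known upper bound on $\max h^\star-\min h^\star$. Anchored value iteration reaches accuracy $\epsilon$ in $O(D/\epsilon)$ passes over the model, and this order is optimal among methods of value iteration type (Lee and Ryu, 2025). The usual reduction to a discounted problem now gives a smaller exponent.

**Corollary 5.1.** *Let $\epsilon\in(0,1)$. With probability at least $1-\delta$, a policy whose average reward is at least $g^\star-\epsilon$ from every state can be computed in*

$$
\tilde O\big(N\,((D+1)/\epsilon)^{2/3}\big)
$$

*operations.*

The proof is in the Appendix.

## 6 Proof of Section 3

**Proof of Lemma 3.1.** The map $\mathsf M_\tau$ is convex and nondecreasing, and it commutes with the addition of constants. In particular, it is $1$-Lipschitz in the sup norm. Since $P$ is stochastic, the first claims follow and $G$ is a $\kappa$-contraction.

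If $V\le G(V)$, the iterates $G^i(V)$ increase to $V_G$. Finally,

$$
\|V_G-V\|\le\kappa\|V_G-V\|+\|G(V)-V\|,
$$

and $1-\kappa\ge1/L$. ∎

## 7 Proof of Section 4

### 7.1 Preliminary lemmas

The first lemma gives a radius of quadratic convergence that does not depend on $\kappa$. Its proof is a law of total variance argument, in the spirit of Azar et al. (2013).

**Lemma 7.1.** *Let $V$ be a subsolution of a soft operator $G$, and assume that $e:=V_G-V$ satisfies $\|e\|\le\tau$. Let $Q$ be as in Section 3.3, and set $\Delta:=(\mathrm I-Q)^{-1}(G(V)-V)$. Then*

$$
0\le e-\Delta\le\|e\|^2/\tau.
$$

*Proof.* By Lemma 3.1, $e\ge0$. For $x\in\mathcal X_s$, set $u_x:=(\kappa P_xe-(Qe)(s))/\tau$. Then $|u_x|\le1$ and $\sum_{x\in\mathcal X_s}\pi_xu_x=0$. By the definition of $\pi$,

$$
G(V+e)=G(V)+Qe+\omega,\qquad \omega(s):=\tau\log\sum_{x\in\mathcal X_s}\pi_x\exp(u_x).
$$

Jensen's inequality gives $\omega\ge0$. Since $G(V+e)=V+e$,

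$$
(\mathrm I-Q)e=G(V)-V+\omega\ge0,\qquad e-\Delta=(\mathrm I-Q)^{-1}\omega. \tag{7}
$$

We now use $\exp(u)\le1+u+u^2$ on $[-1,1]$, then $(P_xe)^2\le P_x(e^2)$ and $\kappa^2\le\kappa$. This yields

$$
\tau\omega\le Q(e^2)-(Qe)^2=-(\mathrm I-Q)(e^2)+(e-Qe)(e+Qe).
$$

By (7), $e-Qe\ge0$, and clearly $e+Qe\le2\|e\|$. Hence

$$
\tau\omega\le(\mathrm I-Q)\big(2\|e\|e-e^2\big).
$$

The matrix $(\mathrm I-Q)^{-1}=\sum_{i\ge0}Q^i$ is nonnegative. Applying it gives $0\le\tau(e-\Delta)\le2\|e\|e-e^2\le\|e\|^2$. ∎

**Lemma 7.2.** *Let $V$ be a subsolution of a soft operator $G$ with $\|V_G-V\|\le\tau/2$, and let $\xi=\tau/(2K^2)$. After $J$ preconditioned steps with tolerance $\sigma=\xi/(8L)$, the distance to $V_G$ is at most $\xi$.*

*Proof.* Consider one step (6). By convexity of $G$, then (6), and then $1+\kappa L\le L$,

$$
G(V^+)\ge G(V)+Qz-\kappa L\sigma\ge V+z-\sigma-\kappa L\sigma\ge V^+.
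$$

So $V^+$ is a subsolution. Moreover $\|z-\Delta\|\le L\sigma$, and Lemma 7.1 gives

$$
\|V_G-V^+\|\le\frac{\|V_G-V\|^2}{\tau}+2L\sigma\le\frac12\|V_G-V\|+\frac\xi4\le\frac\tau2.
$$

The argument can therefore be repeated. After $J$ steps, the distance is at most $2^{-J}\tau/2+\xi/2\le\xi$. ∎

### 7.2 Results on the inner loop

**Proposition 7.3.** *Let $W$ be a subsolution of a soft operator $G$. Set $e:=V_G-W$ and assume $\|e\|_1\le\eta\bar t$. With probability at least $1-2m(\bar t+1)\exp(-\iota)$, Algorithm 1 returns a subsolution $V$ with $\|V_G-V\|\le3\eta L$, after*

$$
O\Big(\iota\log(2m)\Big[N+\frac1\eta\Big(\|e\|_1+\sum_x\sqrt{k_x}\,P_xe\Big)\Big]\Big) \tag{8}
$$

*operations.*

*Proof.* Let $V_t$ be the iterate after $t$ passes through the loop. If the algorithm has stopped, all later increments are set to zero.

**Step 1: concentration.** Fix a pair $x$ and an integer $t_0\in\{0,\dots,\bar t\}$. For $t\ge t_0$, let $C_t$ be the sum of the variables $Z_x$ drawn in passes $t_0+1,\dots,t$, and set

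$$
\Lambda_t:=P_x(V_t-V_{t_0})/h_x.
$$

The state updated in pass $t$ is determined by the past. Given the past, $C_t-C_{t-1}$ is therefore Poisson with mean $\Lambda_t-\Lambda_{t-1}$.

For $|\theta|\le1$ we have $\exp(\theta)-1-\theta\le\theta^2$. Hence $\exp\{\theta(C_t-\Lambda_t)-\theta^2\Lambda_t\}$ is a nonnegative supermartingale starting from $1$. Apply Ville's maximal inequality with $\theta=\pm1/(2\sqrt{k_x})$. With probability at least $1-2\exp(-\iota)$,

$$
|C_t-\Lambda_t|\le\frac{\Lambda_t}{2\sqrt{k_x}}+2\iota\sqrt{k_x}\qquad\text{for all }t\ge t_0. \tag{9}
$$

From now on, we work on the event where (9) holds for all $x$ and all $t_0\le\bar t$. A union bound gives the stated probability.

**Step 2: correctness.** We show by induction that every $V_t$ is a subsolution. This holds for $V_0=W$. Suppose that $t$ passes have been made and that $V_t$ is a subsolution. Then $V_t\le V_G$, so $t\eta=\|V_t-W\|_1\le\|e\|_1$ and $t\le\bar t$.

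Fix $x$, and let $t_0\le t$ be the pass of its last refresh, with $t_0=0$ if there was none. Then

$$
y_x-P_xV_t=h_x(C_t-\Lambda_t),\qquad C_t<k_x.
$$

Inequality (9) first gives $\Lambda_t\le2k_x+4\iota\sqrt{k_x}$. Inserting this bound into (9) gives

$$
|C_t-\Lambda_t|\le\sqrt{k_x}+2\iota+2\iota\sqrt{k_x}\le5\iota\sqrt{k_x}.
$$

Thus $\|y-PV_t\|\le\eta$, and

$$
\|\mathsf M_\tau(q+\kappa y)-G(V_t)\|\le\eta. \tag{10}
$$

If pass $t+1$ updates $s$, then $G(V_t)(s)\ge V_t(s)+\eta$ by (10). So $V_{t+1}\le G(V_t)\le G(V_{t+1})$, which completes the induction.

It follows that the loop stops after at most $\|e\|_1/\eta$ passes. At that time, (10) gives $0\le G(V)-V\le3\eta$. Lemma 3.1 then yields $\|V_G-V\|\le3\eta L$.

**Step 3: cost.** By (9) with $t_0=0$, the sum of all the variables $Z_x$ drawn for the pair $x$ is at most

$$
\frac32\,\frac{P_xe}{h_x}+2\iota\sqrt{k_x}=\frac{15\,\iota\sqrt{k_x}\,P_xe}{2\eta}+2\iota\sqrt{k_x}. \tag{11}
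$$

For each state $s$, tabulate the cumulative sums of the non-zero means $\eta P_x(s)/h_x$. This costs $O(N)$ in total.

In a pass, first draw the Poisson variable $\sum_xZ_x$ by adding exponential waiting times. Then assign each of its units to a pair, with probabilities proportional to the means, by binary search. This produces independent Poisson variables with the required means, at cost $O(1+\log(2m)\sum_xZ_x)$.

A refresh of $x$ costs $O(k_x)$ and follows at least $k_x$ units, so it adds $O(1)$ per unit. Finally, store the sums $\sum_{x\in\mathcal X_s}\exp((q_x+\kappa y_x)/\tau)$ and a linked list of the states that pass the test of the loop. Each change of $y_x$ or $V(s)$ updates them in $O(1)$ operations. Summing (11) over $x$ and adding the number of passes gives (8). ∎

### 7.3 Convexity of the proximal path

By (4), for all $U,U',Z,Z'$,

$$
\|F_j(U;Z)-F_j(U';Z')\|\le\gamma\Big[\big(1-\tfrac1L\big)\|U-U'\|+\tfrac1L\|Z-Z'\|\Big]. \tag{12}
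$$

For $1\le j\le K$, let $E_j:=2U_{j-1}-U_{j-2}$ be the extrapolation of the ideal path.

**Proposition 7.4.** *Assume $\|\mathsf TV-V\|\le\rho$ in (3). Then:*

1. *$E_j\le F_j(E_j;U_{j-1})$ and $E_j\le U_j$, for $1\le j\le K$;*
2. *$\sum_{j=1}^K(U_j-E_j)\le\rho L/4$;*
3. *$\|\mathsf TU_K-U_K\|\le\rho/4$.*

*Proof.* We have $b=\mathsf T_\tau V-V+\rho$ and $\tau\log m\le\rho/8$, so $0\le b\le3\rho$. By the definition of $b$, equation (5) also holds for $j=0$.

**Item 1.** By Lemma 3.1, the first inequality implies the second. We prove the first by induction. For $j=1$, we have $E_1=U_0$ and $F_1(U_0;U_0)=U_0+b/K\ge U_0$.

Assume the claim for some $j$ with $1\le j<K$. The map $(U,Z,j)\mapsto F_j(U;Z)$ is jointly convex, since $\mathsf T_\tau$ is convex and (4) is affine in $j$. The point $(U_j,U_{j-1},j)$ is the midpoint of

$$
(E_{j+1},E_j,j+1)\qquad\text{and}\qquad(U_{j-1},U_{j-2},j-1).
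$$

Using (5) at $j$ and at $j-1$, we obtain

$$
2U_j\le F_{j+1}(E_{j+1};E_j)+U_{j-1}.
$$

Since $E_j\le U_j$ and $F_{j+1}$ is nondecreasing in its anchor, this gives $E_{j+1}\le F_{j+1}(E_{j+1};U_j)$.

**Item 2.** Set $D_j:=U_j-U_{j-1}$. Then $D_0=0$ and $D_j-D_{j-1}=U_j-E_j\ge0$. So the sum in item 2 equals $D_K$, and $0\le D_{K-1}\le D_K$. Subtracting (5) at $K-1$ from (5) at $K$ and using (12),

$$
\|D_K\|\le\gamma\|D_K\|+\|b\|/K.
$$

Hence $\|D_K\|\le3\rho H/K\le\rho L/4$.

**Item 3.** By (5), $U_K=\mathsf T_\tau(U_K-D_K/L)$. Therefore

$$
0\le\mathsf T_\tau U_K-U_K\le\|D_K\|/L\le\rho/4.
$$

Since $0\le\mathsf T_\tau U_K-\mathsf TU_K\le\rho/8$, the claim follows. ∎

### 7.4 Proof of Theorem 4.1

Call a run of Algorithm 1 *successful* if the conclusions of Proposition 7.3 hold. Call a linear solve successful if it meets its tolerance. Consider a phase that starts with $\|\mathsf TV-V\|\le\rho$. Set $\zeta:=K\xi$, and let $\overline U_j$ be the fixed point of $G_j$.

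**Step 1: tracking the ideal path.** We show by induction that, as long as all calls are successful,

$$
\|\widehat U_j-U_j\|\le j\xi\le\zeta. \tag{13}
$$

The computed and ideal points coincide at the indices $-1$ and $0$. Assume (13) up to $j-1$. By (12),

$$
\|\overline U_j-U_j\|\le\|\widehat U_{j-1}-U_{j-1}\|\le(j-1)\xi. \tag{14}
$$

The vector $\widehat E_j:=2\widehat U_{j-1}-\widehat U_{j-2}$ is within $3\zeta$ of $E_j$. By (12) and Proposition 7.4,

$$
G_j(\widehat E_j)\ge F_j(E_j;U_{j-1})-3\zeta\ge E_j-3\zeta\ge\widehat E_j-6\zeta.
$$

Since $W_j=\widehat E_j-6L\zeta$ and $1+\kappa L\le L$, it follows that

$$
G_j(W_j)\ge\widehat E_j-6\zeta-6\kappa L\zeta\ge W_j.
$$

So $W_j$ is a subsolution of $G_j$. Its error $e_j:=\overline U_j-W_j$ satisfies

$$
0\le e_j\le U_j-E_j+10L\zeta.
$$

We have $10KL\zeta=5\tau L\le\rho L$. Items 1 and 2 of Proposition 7.4 therefore give

$$
\sum_{i=1}^je_i\le2\rho L. \tag{15}
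$$

In particular, $\|e_j\|_1/\eta\le2n\rho L/\eta=96\,nL^2\log(2m)\le\bar t$, so Proposition 7.3 applies. A successful run returns a subsolution within $3\eta L=\tau/2$ of $\overline U_j$. Lemma 7.2 then gives $\|\widehat U_j-\overline U_j\|\le\xi$. Together with (14), this proves (13).

**Step 2: accuracy.** By (13) and item 3 of Proposition 7.4,

$$
\|\mathsf T\widehat U_K-\widehat U_K\|\le\rho/4+2\zeta\le\rho/2,
$$

because $2\zeta=\tau/K\le\rho/4$. The first phase starts from $\|\mathsf T0\|\le1$. After $p$ phases, we thus have $\|\mathsf TV-V\|\le\epsilon/(2H)$.

Both $\mathsf T$ and the Bellman operator of the returned policy $\pi$ are $\gamma$-contractions, and they agree at $V$. Hence $\|V-V^\star\|\le\epsilon/2$ and $\|V-V^\pi\|\le\epsilon/2$.

**Step 3: probability.** Given that all earlier calls were successful, a run of Algorithm 1 fails with probability at most

$$
2m(\bar t+1)\exp(-\iota)=\frac{\delta}{2pK}.
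$$

There are $pK$ such runs and $pKJ$ linear solves. By A1 and a union bound over the first failure, all calls are successful with probability at least $1-\delta$.

**Step 4: cost.** We sum (8) over one phase and use (15) with $j=K$. Each $P_x$ is a probability vector, so the runs of Algorithm 1 cost

$$
O\Big(\iota\log(2m)\Big[KN+\frac{\rho L}{\eta}\,(n+N_{1/2})\Big]\Big),\qquad\text{where}\quad\frac{\rho L}{\eta}=48L^2\log(2m).
$$

Forming $G_j$, or the linear system of one preconditioned step, costs $O(N)$. Since $K=O(H/L)$ and $n\le N_{1/2}$, summing over the $p$ phases gives the bound on $\mathcal K_{\rm op}$. ∎

### 7.5 Proof of Corollary 4.2

As long as all calls are successful, Lemma 3.1 and the proof of Lemma 7.2 show that the right-hand side $G(V)-V$ in (6) has norm at most $\tau/2$. The tolerance is $\tau/(16K^2L)$. We can therefore use Fact 3.2 with $\epsilon'=1/(8K^2L)$ and $\delta'=\delta/(2pKJ)$, and each solve costs $\tilde O(N)$.

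By Theorem 4.1, the total cost is $\tilde O(NH/L+N_{1/2}L^2)$. The chosen $L$ lies in $[1,H]$, because $N_{1/2}\le N$.

- If $L=(NH/N_{1/2})^{1/3}$, both terms equal $N^{2/3}N_{1/2}^{1/3}H^{2/3}$.
- If $L=H$, then $N_{1/2}H^2\le N$ and the cost is $\tilde O(N)$.

The last two bounds follow from $N_{1/2}\le\sqrt{mN}$ and $m\le N$. ∎

## Appendix: Proof of Corollary 5.1

Choose $\gamma$ so that $H=(D+1)/\epsilon$. Set $w:=h^\star-\max h^\star$, so that $-D\le w\le0$. Since $\gamma Pw\ge Pw$,

$$
\mathsf T(g^\star H+w)\ge\gamma g^\star H+g^\star+w=g^\star H+w.
$$

Iterating $\mathsf T$ gives $V^\star\ge g^\star H-D$. Corollary 4.2 with accuracy $1$ then returns, within the stated time, a policy with $V^\pi\ge g^\star H-D-1$.

Let $P_\pi$ and $r_\pi$ be the transition matrix and reward vector of this policy, and let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. We have $r_\pi=(\mathrm I-\gamma P_\pi)V^\pi$ and $P_\pi^\infty P_\pi=P_\pi^\infty$. The average reward of $\pi$ is therefore

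$$
P_\pi^\infty r_\pi=(1-\gamma)P_\pi^\infty V^\pi\ge g^\star-\frac{D+1}{H}=g^\star-\epsilon.\qquad∎
$$
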